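# A Short Proof of Almost Global Stability for Higher-Order Attitude Control on SO(3) under Matrix Inequality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, elementary proof of the main theorem of Aslam, Khan, Haydar, Akhtar and Riaz on attitude control on $\mathrm{SO}(3)$. The theorem concerns a fully actuated rigid body with an exact cancellation torque and a linear compensator of any order, driven by the chordal attitude error and the velocity error. It states that the desired equilibrium is almost globally asymptotically stable (AGAS) whenever two matrix inequalities are feasible. The proof has two steps. First, the Lyapunov computation is carried out on the difference of two solutions. Second, the sign of one Lyapunov coefficient is reversed. This shows that, for each initial axis, velocity and controller state, at most one initial angle gives a solution that stays close to the undesired equilibria. Fubini's theorem then yields almost global convergence. No linearization, spectral splitting or invariant manifold theorem is needed.

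## 1 Introduction

No continuous time-invariant feedback can globally asymptotically stabilize the attitude of a rigid body [2]. Geometric controllers therefore aim at almost global asymptotic stability, which allows convergence to fail on a null set of initial conditions. The PID controller of Goodarzi, Lee and Lee [6] is a well-known example.

Aslam et al. [1] passed from PID control to linear compensators of arbitrary order. Their Theorem 1 derives AGAS from two matrix inequalities. The proof expands the Lyapunov rate, computes the singular values of a kinematic matrix, applies a variable elimination lemma twice, and invokes Barbalat's lemma and Chetaev's theorem. For the last step, that the undesired equilibria attract only a null set, it refers to earlier papers on particular controllers. In [6], that step is a brief assertion about the dimension of stable manifolds. Some argument is needed here, since instability alone does not suffice. For $\dot y=-y^2$, the origin is unstable by Chetaev's theorem, yet it attracts a half-line.

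The usual rigorous argument finds an eigenvalue with positive real part at each undesired equilibrium and applies a center-stable manifold theorem [11]. Recent versions appear in [5,12]. When the equilibria form a continuum, as they do here, unstable eigenvalues alone are not enough [4]. One also proves that every solution converges to a single point, and covers the continuum by countably many neighborhoods. See [10] for an application of this approach to another attitude control law.

This paper proves the full theorem of [1] without any of these steps. One inequality for the difference of two solutions is used twice. When the second solution is the desired equilibrium, it gives stability and convergence. When both solutions stay near the undesired equilibria, it gives the null set, for the whole continuum at once. Beyond calculus and basic ODE theory, we use only the theorems of Lyapunov, LaSalle and Fubini, and the fact that smooth maps preserve null sets.

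The theorem and its Lyapunov function are due to [1]. Evaluating an indefinite quadratic form on the difference of two solutions is a classical device, found in the work of Smith [13] and in the dominance theory of Forni and Sepulchre [3]. Huang [7, Section 10] combines a two-trajectory comparison with Fubini's theorem near an individual equilibrium of a gradient flow. The contribution here is the observation that the certificate of [1] already supplies such a form, explicitly and along all the undesired equilibria.

Section 2 collects notation and Section 3 states the problem. Section 4 contains the proof, Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries

For vectors, $|a|$ is the Euclidean norm. For $a\in\mathbb R^3$, the matrix $a^\times$ is defined by $a^\times b=a\times b$, and $\vee$ is the inverse of $a\mapsto a^\times$. The spectral norm of a matrix is written $\|\cdot\|$. On $\mathbb R^{3\times3}$ we use the scaled Frobenius product
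$$\langle A,B\rangle=\tfrac12\operatorname{tr}[A^\top B],\qquad |A|^2=\langle A,A\rangle .$$
For $R\in\mathrm{SO}(3)$, $A\in\mathbb R^{3\times3}$ and $a\in\mathbb R^3$,
$$|Ra^\times|=|a|,\qquad |Aa^\times|\le|A||a|,\qquad |Aa|\le\sqrt2\,|A||a|,\qquad \langle A,Aa^\times\rangle=0. \tag{1}$$
The two inequalities follow row by row. The last identity holds because $A^\top A$ is symmetric.

Define the linear map $e(A)=\frac12(A-A^\top)^\vee$. The matrix $e(A)^\times$ is the orthogonal projection of $A$ onto the skew-symmetric matrices, so
$$a\cdot e(A)=\langle a^\times,A\rangle,\qquad |e(A)|\le|A|. \tag{2}$$
Since $b^\times a^\times=ab^\top-(a\cdot b)I$, it follows that
$$2a\cdot e(Ab^\times)=-\operatorname{tr}[Ab^\times a^\times]=\operatorname{tr}[A]\,a\cdot b-b\cdot Aa. \tag{3}$$

Every rotation has the form $R=\exp(\theta\alpha^\times)$, with angle $\theta\in[0,\pi]$ and axis $\alpha\in\mathbb S^2$. The Rodrigues formula gives
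$$\operatorname{tr}[R]=1+2\cos\theta,\qquad e(R)=(\sin\theta)\,\alpha,\qquad R\,e(R)=e(R). \tag{4}$$

A subset of a manifold is *null* if it has Lebesgue measure zero in every chart. We use two textbook facts.

- **Null sets** [9, Chapter 6]. A smooth map between manifolds of equal dimension, with or without boundary, sends null sets to null sets.
- **Lyapunov–LaSalle** [8, Theorems 4.1 and 4.4]. Let $V$ be a smooth function with compact sublevel sets that vanishes at an equilibrium of a smooth system and is positive elsewhere. If $\dot V\le0$, then that equilibrium is stable and every solution approaches the set $\{\dot V=0\}$.

**Definition 1.** An equilibrium is *AGAS* if it is asymptotically stable and the complement of its region of attraction is null.

## 3 Problem Formulation

Consider a fully actuated rigid body with inertia $J=J^\top>0$ that tracks a reference attitude. Write $R\in\mathrm{SO}(3)$ and $\omega\in\mathbb R^3$ for the attitude and velocity tracking errors, and put $e=e(R)$. These are $R_e$, $\omega_e$ and $e_R$ in [1]. The control torque cancels the gyroscopic and reference terms and adds the output of a linear compensator with state $x_K\in\mathbb R^n$. The resulting closed loop of [1] is
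$$\dot R=R\omega^\times,\qquad \begin{bmatrix}J\dot\omega\\ \dot x_K\end{bmatrix}=\Sigma x, \tag{5}$$
where
$$x=\begin{bmatrix}e\\ \omega\\ x_K\end{bmatrix},\qquad \Sigma=\begin{bmatrix}D_\theta&D_\omega&C_K\\ B_\theta&B_\omega&A_K\end{bmatrix}$$
and $\Sigma$ is constant.

The state $z=(R,\omega,x_K)$ lies in $\mathcal X=\mathrm{SO}(3)\times\mathbb R^{3+n}$. The pair $(\omega,x_K)$ solves a linear equation with the bounded input $e$, so solutions exist for all $t\in\mathbb R$. Each flow map $\varphi_t$ is therefore a diffeomorphism of $\mathcal X$.

By (4), the set $\{x=0\}$ consists of the desired equilibrium $z_*=(I,0,0)$ and the compact set of undesired equilibria
$$\mathcal N=\{(\exp(\pi\alpha^\times),0,0):\alpha\in\mathbb S^2\}.$$

**Problem 1.** Show by elementary means that the matrix inequalities of [1], recalled in (11) below, make $z_*$ AGAS for (5).

## 4 Main Results

### 4.1 Attitude Error Function

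The chordal error function is $\Psi(R)=\frac12\operatorname{tr}[I-R]=1-\cos\theta$. By (2),
$$\dot\Psi=\langle\omega^\times,R\rangle=e\cdot\omega. \tag{6}$$

Now take two solutions $z_1,z_2$ of (5), and write $\delta R=R_1-R_2$, $\delta x=x_1-x_2$, and so on. Then $\delta\dot R=R_1\delta\omega^\times+\delta R\,\omega_2^\times$, and (1) gives
$$\tfrac{d}{dt}|\delta R|^2=2\langle\delta R,R_1\delta\omega^\times\rangle\le2|\delta R||\delta\omega|. \tag{7}$$
Put $v=e(R_1\delta\omega^\times)$ and $r=e(\delta R\,\omega_2^\times)$. Since $\delta e=e(\delta R)$, (1) and (2) give
$$\delta\dot e=v+r,\qquad |v|\le|\delta\omega|,\qquad |r|\le|\omega_2||\delta R|,\qquad |\delta e|\le|\delta R|. \tag{8}$$
Finally, $R_ie_i=e_i$ implies $R_1\delta e=\delta e-\delta R\,e_2$. Substituting this in (3), we obtain
$$\delta e\cdot v=(\cos\theta_1)\,\delta e\cdot\delta\omega+\tfrac12\,\delta\omega\cdot(\delta R\,e_2). \tag{9}$$

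### 4.2 Lyapunov Stability Analysis

We first recall the certificate of [1], writing $p$ for its scalar $p_{11}$. It consists of scalars $\tau_1,\tau_2>0$ and a symmetric matrix
$$\mathcal P=\begin{bmatrix}pI&*&*\\ JP_{21}&P_{22}J&*\\ P_{31}&P_{32}J&P_{33}\end{bmatrix},$$
partitioned in the same way as $x$. The Lyapunov function is
$$V=2p\Psi+W(x),\qquad W(x)=x^\top\mathcal Px-p|e|^2. \tag{10}$$
Note that the quadratic form $W$ vanishes when $\omega=0$ and $x_K=0$.

Let $\mathcal M_0$ be the symmetric matrix defined by
$$x^\top\mathcal M_0x=2p\,e\cdot\omega+2(Lx)\cdot(\Sigma x),\qquad L=\begin{bmatrix}P_{21}&P_{22}^\top&P_{32}^\top\\ P_{31}&P_{32}J&P_{33}\end{bmatrix},$$
for all $x\in\mathbb R^{6+n}$, and let
$$\mathcal M_1=\mathcal M_0+\operatorname{diag}\!\Big(0,\ (\tau_1+\tau_2)I+\tfrac1{\tau_2}JP_{21}P_{21}^\top J,\ \tfrac1{\tau_1}P_{31}P_{31}^\top\Big).$$
Multiplying out gives the blocks listed in [1]. Those formulas treat $P_{22}$ as symmetric. With the transpose kept in $L$, only the symmetry of $\mathcal P$ is needed.

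The hypothesis of [1, Theorem 1] is
$$\mathcal P>0,\qquad \mathcal M_1<0. \tag{11}$$
Under (11) we have $p>0$, and we fix $c>0$ with $\mathcal M_1\le-cI$.

**Proposition 1.** *If (11) holds, then any two solutions of (5) satisfy*
$$\tfrac{d}{dt}W(\delta x)+2p\,\delta e\cdot\delta\omega\le-c|\delta x|^2+2\|\mathcal P\|\,|\omega_2||\delta R||\delta x|. \tag{12}$$

*Proof.* Put $a=P_{21}^\top J\delta\omega$ and $b=P_{31}^\top\delta x_K$. At $\delta x$, the gradient of $W$ with respect to $e$ is $2(a+b)$, and its gradient with respect to $(J\omega,x_K)$ is $2L\delta x$. The second equation of (5) is linear, so it also holds for differences. By (8), the left side of (12) therefore equals
$$\delta x^\top\mathcal M_0\delta x+2(a+b)\cdot v+2(a+b)\cdot r.$$
Since $|v|\le|\delta\omega|$, Young's inequality gives
$$2(a+b)\cdot v\le\tfrac1{\tau_2}|a|^2+\tfrac1{\tau_1}|b|^2+(\tau_1+\tau_2)|\delta\omega|^2=\delta x^\top(\mathcal M_1-\mathcal M_0)\delta x.$$
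The remaining term is bounded using $|a+b|\le\|\mathcal P\||\delta x|$ and $|r|\le|\omega_2||\delta R|$. ∎

Next, set $K=2\|\mathcal P\|+6p+2$ and fix
$$0<\varepsilon<\min\Big\{\frac12,\ \frac p4,\ \frac{c^2}{2pK^2}\Big\}. \tag{13}$$
The set
$$\mathcal U=\{z\in\mathcal X:\ 1+\cos\theta\le\varepsilon,\ |x|\le\varepsilon\}$$
is a compact neighborhood of $\mathcal N$. Let $\mathcal T=\bigcap_{t\ge0}\varphi_{-t}(\mathcal U)$ be the closed set of states whose forward solutions never leave $\mathcal U$.

**Proposition 2.** *If (11) holds, then $\mathcal T$ is null.*

*Proof.* For two solutions starting in $\mathcal T$, consider
$$Q=W(\delta x)-p|\delta e|^2+\varepsilon|\delta R|^2 .$$
By (7) and (12),
$$\dot Q\le-c|\delta x|^2+(2\|\mathcal P\|+2)\,\varepsilon|\delta R||\delta x|-2p\,\delta e\cdot(\delta\omega+\delta\dot e).$$
By (8) and (9),
$$\delta e\cdot(\delta\omega+\delta\dot e)=(1+\cos\theta_1)\,\delta e\cdot\delta\omega+\tfrac12\,\delta\omega\cdot(\delta R\,e_2)+\delta e\cdot r.$$
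Both solutions lie in $\mathcal U$, so by (1) and (8) each of these three terms has modulus at most $\varepsilon|\delta R||\delta x|$. Hence
$$\begin{aligned}\dot Q&\le-c|\delta x|^2+K\varepsilon|\delta R||\delta x|\\ &\le-\frac c2|\delta x|^2+\frac{K^2\varepsilon^2}{2c}|\delta R|^2\\ &\le\frac c{4p}\big(-2p|\delta x|^2+\varepsilon|\delta R|^2\big)\ \le\ \frac c{4p}\,Q.\end{aligned}$$
The last three steps use Young's inequality, (13), and $\mathcal P>0$, respectively. Thus $Q(t)\le Q(0)\exp(ct/(4p))$ for $t\ge0$. Since $\mathcal U$ is compact, $Q$ is bounded, and so $Q(0)\ge0$.

Now suppose that the two initial states differ only in their angles:
$$z_i(0)=(\exp(\theta_i\alpha^\times),\omega,x_K),\qquad \theta_i\in[0,\pi].$$
At $t=0$ we then have $W(\delta x)=0$. The curve $\theta\mapsto\exp(\theta\alpha^\times)$ has unit speed by (1), so $|\delta R|\le|\theta_1-\theta_2|$. Also $\cos\theta\le-\frac12$ between $\theta_1$ and $\theta_2$, so $|\delta e|=|\sin\theta_1-\sin\theta_2|\ge\frac12|\theta_1-\theta_2|$. Therefore
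$$0\le Q(0)\le\Big(\varepsilon-\frac p4\Big)(\theta_1-\theta_2)^2,$$
which forces $\theta_1=\theta_2$.

Consequently, the preimage of $\mathcal T$ under the smooth surjection
$$[0,\pi]\times\mathbb S^2\times\mathbb R^{3+n}\to\mathcal X,\qquad(\theta,\alpha,\omega,x_K)\mapsto(\exp(\theta\alpha^\times),\omega,x_K),$$
is a closed set that meets each $\theta$-segment at most once. It is null by Fubini's theorem, and so is its image $\mathcal T$. ∎

**Theorem 1** (Aslam et al. [1, Theorem 1]). *Suppose that (11) holds for some $\tau_1,\tau_2>0$. Then the system (5) has the following properties.*

1. *The desired equilibrium $z_*$ is stable.*
2. *Along every solution, $(e,\omega,x_K)\to0$, and the solution approaches either $z_*$ or $\mathcal N$.*
3. *Every equilibrium in $\mathcal N$ is unstable.*
4. *The equilibrium $z_*$ is AGAS.*

*Proof.* By (4), $2\Psi-|e|^2=\Psi^2$, so $V=p\Psi^2+x^\top\mathcal Px$. This function vanishes at $z_*$, is positive elsewhere, and has compact sublevel sets. Taking $z_2\equiv z_*$ in Proposition 1 and using (6) gives
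$$\dot V\le-c|x|^2.$$
By the Lyapunov–LaSalle theorem, $z_*$ is stable and every solution approaches $\{x=0\}=\{z_*\}\cup\mathcal N$. These two compact sets are disjoint, so by continuity each solution approaches just one of them. This proves properties 1 and 2, which together make $z_*$ asymptotically stable.

A solution that approaches $\mathcal N$ stays in $\mathcal U$ from some integer time $k\ge0$ onward. Its initial state thus belongs to $\bigcup_{k=0}^\infty\varphi_{-k}(\mathcal T)$, which is null by Proposition 2. This proves property 4.

A null set has empty interior. Hence every neighborhood of a point of $\mathcal N$ contains a state whose solution converges to $z_*$. This proves property 3. ∎

The version in terms of linear matrix inequalities follows as in [1].

**Corollary 1** ([1, Corollary 1]). *The conclusions of Theorem 1 hold if $\mathcal P>0$ and there are scalars $\tau_1,\tau_2>0$ and symmetric matrices $N_2,N_3$ such that*
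$$\mathcal M_0+\operatorname{diag}\big(0,(\tau_1+\tau_2)I+N_2,N_3\big)<0,$$
$$\begin{bmatrix}N_2&JP_{21}\\ *&\tau_2I\end{bmatrix}\ge0,\qquad \begin{bmatrix}N_3&P_{31}\\ *&\tau_1I\end{bmatrix}\ge0.$$

*Proof.* Schur complements give $N_2\ge\tau_2^{-1}JP_{21}P_{21}^\top J$ and $N_3\ge\tau_1^{-1}P_{31}P_{31}^\top$. Hence $\mathcal M_1<0$. ∎

**Remark 1.** The choice of $Q$ has a simple origin. Near the identity, $2\Psi\approx|e|^2$, while near a half-turn, $2\Psi\approx4-|e|^2$. So near $\mathcal N$, the function $V-4p$ is approximately the quadratic form of $\mathcal P$ with $p$ replaced by $-p$. The function $Q$ evaluates that form on $\delta x$. The extra term $\varepsilon|\delta R|^2$ measures displacement along $\mathcal N$, which $\delta x$ does not detect. This is why we never need to show that a solution converges to a single point of $\mathcal N$.

**Remark 2.** In [1], property 1 is phrased as stability of the zero equilibrium of the errors $(e,\omega,x_K)$. This must mean stability of $z_*$, because the whole set $\{x=0\}$ is not stable. Indeed, by property 4, some solutions starting arbitrarily close to $\mathcal N$ pass through $\theta=\pi/2$, where $|e|=1$.

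## 5 Case Study

As an illustration, consider the cascade P/PI controller of [1, Section 5.1], for which
$$\Sigma=\begin{bmatrix}-2wkJ&-2wJ&-w^2J\\ kI&I&0\end{bmatrix}.$$
Feasibility was checked in [1] for $k=4.383$, $w=15$ and one inertia matrix. For any $J>0$ and any $0<k<w$, a certificate is given by
$$p=3wk,\quad P_{21}=kJ^{-1},\quad P_{22}=J^{-1},\quad P_{31}=0,\quad P_{32}=wJ^{-1},\quad P_{33}=3w^2I,$$
with $\tau_1=w-k$ and $\tau_2=k$. Substitution gives
$$\mathcal P=\begin{bmatrix}3wk&k&0\\ k&1&w\\ 0&w&3w^2\end{bmatrix}\otimes I,\qquad \mathcal M_1=-\operatorname{diag}\big(4wk^2,\ w-k,\ 2w^3\big)\otimes I.$$
Eliminating the two outer diagonal blocks of $\mathcal P$ leaves the Schur complement $(\frac23-\frac k{3w})I>0$. Thus (11) holds, and $z_*$ is AGAS throughout this range of gains.

## 6 Conclusion

This paper proved the stability theorem of [1] for the chordal error function, with its hypotheses and conclusions unchanged. The proof rests on the single inequality (12). Adding the rate of $2p\Psi$ to it gives the decrease of the Lyapunov function. Adding instead the rate of $-p|\delta e|^2+\varepsilon|\delta R|^2$ shows that the undesired equilibria attract only a null set. Other attitude error functions, including the second one studied in [1], were not considered here.
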